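# Resistance Distance Computation in Nearly Optimal Local Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Resistance distance is a basic similarity measure in graph analysis, and the cost of estimating it locally is governed by the condition number $\kappa$ of the normalized Laplacian. For absolute error $\epsilon$, the Lanczos Push algorithm of Yang, Lin, Li, Liao and Wang takes $\tilde O(\kappa^{2.75}C_1C_2/\epsilon)$ time under a spectral assumption, where $C_1,C_2$ depend on the graph. Cui, Wei and Yang later obtained $\tilde O(\kappa^{4/3}/\epsilon^{2/3})$ time, and showed that the query complexity is $\tilde\Theta(\kappa/\epsilon^{2/3})$. We give an unconditional algorithm with running time $\tilde O(\kappa/\epsilon^{2/3})$, which is optimal up to polylogarithmic factors. Its main component, Doubling Push, computes an approximate personalized PageRank vector with residual threshold $\rho$ in $\tilde O(1/\rho)$ time, with only polylogarithmic dependence on the teleportation parameter. Whether this running time is possible was left open by Cui, Wei and Yang. The method assembles long walks from a small stock of stored shorter ones, so that the cost of exploration follows the volume visited and not the number of steps.

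## 1 Introduction

The resistance distance (RD) $r_{\mathcal G}(s,t)$ is the voltage needed to send a unit current from $s$ to $t$ when every edge of the graph $\mathcal G$ is a unit resistor. It is used in sparsification, clustering, link prediction and routing. Methods for approximating it are of two kinds. Global methods read all $m$ edges, and a Laplacian solver [10] then finishes in nearly linear time. Local methods read only part of the graph, and pay for this with a polynomial dependence on $\kappa$ and $1/\epsilon$.

That dependence has been lowered several times. Random walk sampling gives $\tilde O(\kappa^3/\epsilon^2)$ [5]. Lanczos Push [1] gives $\tilde O(\kappa^{2.75}C_1C_2/\epsilon)$, assuming that the eigenvalues of a perturbed Lanczos matrix stay in a prescribed interval. The bidirectional method BiSPER [4] gives $\tilde O(\kappa^{7/3}/\epsilon^{2/3})$. Cui, Wei and Yang [2] reduced the time to $\tilde O(\kappa^{4/3}/\epsilon^{2/3})$ and determined the query complexity to be $\tilde\Theta(\kappa/\epsilon^{2/3})$.

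The remaining gap comes from the local push primitive of Andersen, Chung and Lang [7], which reads $O(1/\rho)$ edges but processes them many times. Li, Xu, Yang and Zhou [3] compute approximate PageRank with $\rho^{-1-o(1)}$ work in a model with exact linear solves. Cui, Wei and Yang remark that such a result would almost close the gap, and that a nearly linear bound remains open.

Can RD be estimated in time equal to its query complexity, up to logarithmic factors? We show that it can. Write $d=\min\{d_s,d_t\}$ for the smaller of the two degrees.

**Theorem 1.1 (Main result).** *Given distinct vertices $s,t$ of a connected unweighted graph, an upper bound $\kappa$ on its condition number, and $\epsilon,\delta\in(0,1)$, Algorithm 4 returns $\hat r$ with $|\hat r-r_{\mathcal G}(s,t)|\le\epsilon$ with probability at least $1-\delta$. Its expected running time is*
$$\tilde O\left(1+\min\left\{m,\ \frac{\kappa}{\epsilon^{2/3}},\ \frac{\kappa^3}{\epsilon^2d^2}\right\}\right).$$
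*The hidden factor is polynomial in $\log\frac{2\kappa}{\epsilon\delta}$ and does not depend on the size of the graph.*

This improves the time bound proved in [2] by a factor $\kappa^{1/3}$. Compared with combining [2] and [3], it replaces a subpolynomial overhead by a polylogarithmic one, and it needs only approximate solves. The new ingredient is the nearly linear push primitive (Theorem 4.4). The final sampling step follows the known bidirectional approach.

## 2 Preliminaries

### 2.1 Notation and Concepts

Let $\mathcal G=(\mathcal V,\mathcal E)$ be simple, connected and undirected, with adjacency matrix $A$, degree matrix $D$ and Laplacian $L=D-A$. Then $r_{\mathcal G}(s,t)=(e_s-e_t)^TL^\dagger(e_s-e_t)$. The condition number is $2/\lambda_2$, where $\lambda_2$ is the smallest positive eigenvalue of $D^{-1/2}LD^{-1/2}$. Degree queries, neighbor queries, arithmetic operations and random draws have unit cost. As in earlier local algorithms, $\kappa$ is part of the input.

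We treat vectors as functions on $\mathcal V$ and **weight all sums by degrees**:
$$\langle f,g\rangle=\sum_u d_uf(u)g(u),\qquad \|f\|_2^2=\langle f,f\rangle,\qquad \|f\|_1=\langle |f|,1\rangle .$$
Thus $\|f\|_\infty\le\|f\|_2\le\|f\|_1$. We write $\mathrm{vol}(T)=\sum_{u\in T}d_u$, and $\mathrm{nnz}(f)$ for the number of nonzero values of $f$. The symbol $\le$ is entrywise and $\preceq$ is the semidefinite order.

The lazy walk operator $W=\frac12(I+D^{-1}A)$ is self-adjoint. On mean-zero functions its spectrum lies in $[0,1-1/\kappa]$. Moreover,
$$\langle f,(I-W)g\rangle=\tfrac12\sum_{\{u,v\}\in\mathcal E}(f(u)-f(v))(g(u)-g(v)).\tag{1}$$
With $b=e_s/d_s-e_t/d_t$ we have
$$r_{\mathcal G}(s,t)=\tfrac12\langle b,(I-W)^\dagger b\rangle\le\kappa/d.\tag{2}$$

For $0<\alpha\le1$, put $M=M_\alpha=I-W+\alpha I$ and $G=G_\alpha=M^{-1}$. Let $G^T$ be the inverse of the principal submatrix of $M$ on $T$, extended by zero. The Neumann series shows that $G^T$ is entrywise nonnegative, nondecreasing in $T$ and nonincreasing in $\alpha$. It also gives, for $f\ge0$,
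$$\|Gf\|_1=\|f\|_1/\alpha,\qquad \|Gf\|_\infty\le\|f\|_\infty/\alpha,\qquad Gf\ge f/(1+\alpha).$$
The *energy* of $f$ is $\mathrm{En}(f)=\langle f,Gf\rangle$.

Besides Hoeffding's inequality, we use two published results, stated with unweighted norms.

**Lemma 2.1 (Spielman and Teng [10]).** *Let $N$ be symmetric and diagonally dominant with $z$ nonzero entries. Given $c$ and $\xi\in(0,1/2)$, one can compute $\bar x$ with $\|\bar x-N^\dagger c\|_N\le\xi\|N^\dagger c\|_N$ in expected time $O(z\log^{O(1)}(2z)\log(1/\xi))$.*

**Lemma 2.2 (Matrix Bernstein [11, Theorem 6.1.1]).** *Let $Z_i$ be independent, centered, symmetric $n\times n$ matrices with $\|Z_i\|\le c$ and $\|\sum_i\mathbb EZ_i^2\|\le v$. Then $\mathbb E\|\sum_iZ_i\|\le\sqrt{2v\ln(2n)}+\frac c3\ln(2n)$.*

Each system solved in Section 4 becomes symmetric and diagonally dominant after multiplication by $D$. Its operator is $\succeq\alpha I$, and its right-hand side has $\|\cdot\|_1\le1$. Lemma 2.1 therefore gives entrywise error at most $\xi/\alpha$.

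### 2.2 Existing Methods and Their Limitations

**Table 1.** Single-pair RD with absolute error $\epsilon$. Refinements for large $d$ are omitted.

| Type | Algorithm | Time |
|---|---|---|
| Global | Lanczos Iteration [1] | $\tilde O(\sqrt\kappa\,m)$ |
| Global | Laplacian solver [10] | $\tilde O(m)$ |
| Local | Random walks [5] | $\tilde O(\kappa^3/\epsilon^2)$ |
| Local | Yang et al. [6] | $\tilde O(\kappa^3/\epsilon)$ |
| Local | Lanczos Push [1], conditional | $\tilde O(\kappa^{2.75}C_1C_2/\epsilon)$ |
| Local | BiSPER [4] | $\tilde O(\kappa^{7/3}/\epsilon^{2/3})$ |
| Local | Cui, Wei and Yang [2] | $\tilde O(\kappa^{4/3}/\epsilon^{2/3})$ |
| Local | [2] with [3], exact solves | $(\kappa/\epsilon^{2/3})^{1+o(1)}$ |
| Local | **Theorem 1.1** | $\tilde O(\kappa/\epsilon^{2/3})$ |
| Lower bound | [2] | $\tilde\Omega(\kappa/\epsilon^{2/3})$ |

**Walks and pushes** move mass one edge at a time. In a slowly mixing region, most of their steps discover nothing new.

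**Active-set methods** [2, 8] move mass across the explored region with one linear solve. A solve may reveal only one new layer of vertices, so many solves are needed. The algorithm of [3] reduces this cost by recursing on smaller regions, at a subpolynomial overhead.

Our method uses polylogarithmically many solves in total. The exploration between them is done by the walks of the next section.

## 3 A Walk Doubling Method

Fix an integer $k\ge5$ and put $K=2^{20}k^5$. Each vertex $u$ has $Kd_u$ *ports*:

- the ports $(u,v,c)$, for each neighbor $v$ and $1\le c\le K/2$;
- the ports $(u,u,c)$, for $1\le c\le Kd_u/2$.

Let $[\omega]$ denote the vertex that owns the port $\omega$. For each $0\le j<k$ and each vertex, choose an independent uniform perfect matching of the ports of that vertex. Let $\mu_j\omega$ be the partner of $\omega$.

**Definition 3.1.** For $\omega=(u,v,c)$, let $\pi_0\omega=(v,u,c)$ and let $\gamma_0(\omega)$ be the one-step walk $(u,v)$. Recursively, let
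$$\pi_{j+1}=\pi_j\mu_j\pi_j,\qquad \gamma_{j+1}(\omega)=\gamma_j(\omega)\ \text{followed by}\ \gamma_j(\mu_j\pi_j\omega).$$

By induction, $\pi_j$ is an involution, $\gamma_j(\omega)$ is a lazy walk of $2^j$ steps from $[\omega]$ to $[\pi_j\omega]$, and $\gamma_j(\pi_j\omega)$ is its reversal. For $T\subseteq\mathcal V$, define
$$(W_j^Ty)(u)=\frac1{Kd_u}\sum_{\omega:\ [\omega]=u,\ \gamma_j(\omega)\subseteq T}y([\pi_j\omega]).$$
This operator is self-adjoint by reversal. It is entrywise nonnegative and nondecreasing in $T$, and its row sums are at most one. Hence it is a contraction in all three norms. The operator $W_0^T$ is the principal submatrix of $W$ on $T$.

**Local evaluation.** We maintain a growing set $S$ of *open* vertices. Opening a vertex reads its adjacency list and draws its $k$ matchings. For $[\omega]\in S$, the procedure $\mathrm{Trace}(j,\omega)$ returns $\pi_j\omega$ if $\gamma_j(\omega)\subseteq S$. Otherwise the walk is *blocked*, and the procedure returns its first vertex outside $S$. Trace follows the recursion of Definition 3.1, stops as soon as a recursive call is blocked, and stores every unblocked answer for reuse.

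**Lemma 3.2 (Running time).** *Any $N$ calls to Trace, interleaved with openings, use $O(kN+kK\,\mathrm{vol}(S))$ elementary and dictionary operations in total, where $S$ is the final set.*

The walks share segments, so they are far from independent. They nevertheless behave spectrally like true random walks inside any fixed set.

**Lemma 3.3 (Spectral guarantee).** *Fix $U\subseteq\mathcal V$ with $1\le|U|\le2^k$, and let $\eta=1/(2k)$. With probability at least $0.9$, the following holds for all $j<k$ on functions supported in $U$:*
$$(1+\eta)^{-1}\big(I-(W_j^U)^2\big)\preceq I-W_{j+1}^U\preceq(1+\eta)\big(I-(W_j^U)^2\big).\tag{3}$$

The set $S$ depends on the matchings, so we never apply Lemma 3.3 to $S$. We apply it to a fixed set $U$ that appears only in the analysis.

## 4 The Doubling Push Method

### 4.1 The Doubling Push Algorithm

The input is a function $f\ge0$ with $\|f\|_1\le1$, and parameters $\alpha,\rho\in(0,1]$ and $\delta\in(0,1)$. Let $k$ be the least positive integer with $2^k\ge6k/(\alpha\rho)$, and set
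$$\tau=\frac{\rho}{6k\alpha},\qquad B=\left\lceil\frac{2^{14}k^5}{\rho}\right\rceil,\qquad R=\left\lceil2^{12}k^4+8\ln\frac1\delta\right\rceil,\qquad \zeta=\frac{\alpha\tau}{4R}.$$
Then $k\ge5$, $2^k\ge1/\alpha$ and $2^k\ge1/(\alpha\tau)$. In this section, $\tilde O$ hides powers of $\log\frac{2}{\alpha\rho\delta}$.

The basic operation lets blocked walks pay for opening the vertices that block them.

> **Algorithm 1: Extend$(j,w)$**, for $w\ge0$ supported in $S$
> 1. List the ports $\omega$ with $w([\omega])>0$ whose walk $\gamma_j(\omega)$ is blocked. If there are none, return.
> 2. Repeat $B$ times:
>    - Draw $\omega$ from this fixed list with probability proportional to $w([\omega])$.
>    - If $\mathrm{Trace}(j,\omega)$ is now blocked at $u$, give $u$ a token. Open $u$ once it has $d_u$ tokens.

Exploration makes one pass up the levels and one pass down. The upward pass follows the mass as it spreads. It may miss a few vertices, and these would act as sinks in a linear solve. The downward pass closes such holes, from coarse scales to fine ones. On functions supported in $T$, define
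$$M_j^T=2^{-j}(I-W_j^T)+\alpha I .$$

> **Algorithm 2: Explore$(f)$**, with fresh matchings and no tokens
> 1. Open $S=\{u:f(u)\ge1/B\}$ and put $\hat p_0=f1_S$. If $S$ is empty, return it.
> 2. For $j=0,\dots,k-1$: run $\mathrm{Extend}(j,\hat p_j)$, then put $\hat p_{j+1}=\frac12(I+W_j^S)\hat p_j$.
> 3. For $j=k,\dots,1$:
>    - Compute $w_j$ supported in $S$ with $0\le w_j-(M_j^S)^{-1}\hat p_j\le1/\mathrm{vol}(S)$.
>    - Run $\mathrm{Extend}(j-1,w_j)$.
> 4. Return $S$.

To obtain $w_j$, solve to entrywise error $1/(2\,\mathrm{vol}(S))$ and add that amount on $S$.

> **Algorithm 3: Doubling Push$(f,\alpha,\rho,\delta)$**
> 1. Put $x=0$. Repeat $R$ times:
>    - $S\leftarrow\mathrm{Explore}(f)$.
>    - Compute $\bar x$ supported in $S$ with $\|\bar x-G^Sf\|_\infty\le\alpha\zeta/2$.
>    - Put $\tilde x=(\bar x-\zeta)_+$, $\ x\leftarrow x+\tilde x$ and $f\leftarrow f-M\tilde x$.
> 2. Return $x$.

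### 4.2 Analysis of the Doubling Push Algorithm

For $w\ge0$ and a set $U$, define
$$\mathrm{leak}_j(w)=\frac1K\sum_{\gamma_j(\omega)\not\subseteq S}w([\omega])=\langle w,1-W_j^S1\rangle,$$
$$\mathrm{miss}_j(w)=\frac1K\sum_{\gamma_j(\omega)\subseteq U,\ \gamma_j(\omega)\not\subseteq S}w([\omega])=\big\|(W_j^U-W_j^{S\cap U})w\big\|_1 .$$
The first quantity is the weight of all blocked walks. The second counts only those blocked walks that stay in $U$.

**Lemma 4.1.** *Fix $U$, all the matchings, and the state before a call $\mathrm{Extend}(j,w)$. The expected value of $\mathrm{miss}_j(w)$ after the call is at most $\mathrm{vol}(U)/B$ times the value of $\mathrm{leak}_j(w)$ before it.*

The key lemma says that Explore makes progress on any fixed part of $f$ with large energy per unit mass. The algorithm need not know which part this is.

**Lemma 4.2.** *Explore takes $\tilde O(\mathrm{nnz}(f)+1/\rho)$ expected time and returns $S$ with $\mathrm{vol}(S)\le(2k+1)B$. Fix any $\nu\ne0$ with $0\le\nu\le f$ and $\mathrm{En}(\nu)\ge2\tau\|\nu\|_1$. With probability at least $0.8$,*
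$$\langle\nu,G^S\nu\rangle\ge\frac{\mathrm{En}(\nu)}{512k^3}.$$

**Theorem 4.3 (Error guarantee).** *Algorithm 3 takes $\tilde O(\mathrm{nnz}(f)+1/\rho)$ expected time. It returns $x\ge0$ with $\mathrm{vol}(\mathrm{supp}\,x)=\tilde O(1/\rho)$ and $f-Mx\ge0$. With probability at least $1-\delta$, we have $\|G(f-Mx)\|_\infty\le\rho/\alpha$.*

Running Algorithm 3 with parameters $\alpha,2\alpha,4\alpha,\dots$ bounds the residual itself.

**Theorem 4.4 (Nearly linear push).** *In $\tilde O(\mathrm{nnz}(f)+1/\rho)$ expected time one can compute $x\ge0$ with $\mathrm{vol}(\mathrm{supp}\,x)=\tilde O(1/\rho)$ such that, with probability at least $1-\delta$,*
$$0\le f-M_\alpha x\le\rho .$$

**Interpreting the result.** Let $\mathrm{pr}$ be PageRank with teleportation parameter $\alpha'\le2/3$, defined by $\mathrm{pr}(v)=\alpha'v+(1-\alpha')AD^{-1}\mathrm{pr}(v)$. For $\alpha=\alpha'/(2-2\alpha')$ we have $\mathrm{pr}(Df)=\alpha DGf$. Take $f=e_s/d_s$ in Theorem 4.4 and put $z=D(f-Mx)$. Then
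$$\alpha Dx=\mathrm{pr}(e_s-z),\qquad 0\le z(u)\le\rho d_u .$$
This is a $\rho$-approximate PageRank vector in the sense of [7], computed in the nearly linear time asked for in [2]. Our support volume and query count are $\tilde O(1/\rho)$, whereas the slower algorithms of [2, 7] achieve $O(1/\rho)$ for these two quantities.

### 4.3 Application to RD

> **Algorithm 4: RD estimation**
> 1. If $\kappa/d\le\epsilon$, return $0$.
> 2. Put $\rho=\epsilon^{2/3}/\kappa$ and $Q=\min\{1/\rho,\ \kappa^3/(\epsilon d)^2\}$. Test whether $2m\le Q$ by a breadth-first search of $O(Q)$ steps. If so, answer using Lemma 2.1.
> 3. If $d\ge1/\rho$, put $x=0$ and $\theta=1/d$. Otherwise apply Theorem 4.4 to $e_s/d_s$ and to $e_t/d_t$, with $\alpha=\rho/\kappa$ and failure probability $\delta/3$ each. Call the outputs $x_s,x_t$, and put $x=x_s-x_t$ and $\theta=3\rho$.
> 4. Put $q=b-(I-W)x$, $\ l=\lceil\kappa\ln(6\kappa/\epsilon)\rceil$ and $N=\lceil8\theta^2l^2\epsilon^{-2}\ln(6/\delta)\rceil$.
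> 5. Let $\bar Z$ be the mean of $N$ independent copies of
> $$Z=\|q\|_1\,\mathrm{sgn}(q(X_0))\sum_{i<l}q(X_i).$$
> Here $(X_i)$ is an ordinary lazy random walk with $\Pr[X_0=u]=d_u|q(u)|/\|q\|_1$. If $q=0$, put $\bar Z=0$.
> 6. Return $\frac12\big(\langle b+q,x\rangle+\bar Z\big)$.

The choice of $\rho$ balances the cost $\tilde O(1/\rho)$ of the push against the cost $\tilde O(\kappa^3\rho^2/\epsilon^2)$ of the walks.

## 5 Lower Bounds

Yang et al. [1], building on [18], showed that $\Omega(\kappa)$ queries are needed for a small constant $\epsilon$. Cui, Wei and Yang [2, Theorem 1.4] showed that, for sufficiently small $\epsilon$ and success probability $2/3$, the worst-case expected query complexity is
$$\tilde\Theta\left(\min\left\{m,\ \frac{\kappa}{\epsilon^{2/3}},\ \frac{\kappa^3}{\epsilon^2d^2}\right\}\right).$$
Every query takes time. Theorem 1.1 is therefore optimal up to polylogarithmic factors in each of the three regimes.

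## 6 Related Work

**RD and local push.** Combining a push with random walks on the residual is the approach of [2, 4, 6]. Alternating between growing a set and solving a linear system on it is the approach of [2, 3, 8]. The push time $\tilde O(1/(\sqrt\alpha\rho))$ is due to [2], and a deterministic version to Zhou [9].

**Graph squaring.** Approximate repeated squaring, and its analysis through an identity for $(I-W^2)^{-1}$, come from Peng and Spielman [12]. Joining edges through ports resembles the derandomized square of Rozenman and Vadhan [13]. Bounding the resistance of a sampled walk by its length appears in [14], and splitting edges into copies to obtain concentration appears in [15]. Our comparison of a random matching with independent choices is in the spirit of Hoeffding [19].

**Exploration.** Storing computations over doubling time scales is the idea behind Gosper's Hashlife [16]. The token rule is a variant of internal diffusion limited aggregation [17]. Our contribution is to combine these tools into a local exploration, and to analyze its two passes against a fixed set unknown to the algorithm.

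## 7 Conclusion

We have shown that local push can be carried out in nearly linear time. As a consequence, the time complexity of single-pair RD estimation matches its query complexity up to polylogarithmic factors. The result is theoretical: the constants and the powers of the logarithm are large, and we report no experiments. Reducing them to a practical size remains open.

## A Omitted Proofs

### A.1 Proof of Lemma 3.2

Every call, recursive or not, does one of three things: it finds a stored answer, it stores a new answer, or it is blocked. At most $(k+1)K\,\mathrm{vol}(S)$ answers are ever stored. A blocked call ends all its ancestors at once, so each outermost call contains at most $k+1$ blocked calls. A call that finds a stored answer is either outermost or one of at most two children of a call of the other two kinds. The openings cost $O(kK\,\mathrm{vol}(S))$. ∎

### A.2 Proof of Lemma 3.3

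Write $W_j=W_j^U$, and work on functions supported in $U$. If $U=\mathcal V$, every $W_j$ fixes the constants, so it suffices to work on mean-zero functions. In both cases $W_0\succeq0$, and $I-W_0\succ0$ by connectivity.

Condition on $\mu_0,\dots,\mu_{j-1}$, and suppose that (3) holds at all levels below $j$. It suffices to show that (3) fails at level $j$ with probability at most $1/(10k)$. Put $H=I-W_j^2$ and $\mu=\mu_j$.

**Step 1: a resistance bound.** For $i\le j$ we have $W_i\succeq-\eta I$ and $I-W_i\succ0$, by (3) and induction. Hence
$$(I-W_i^2)^{-1}=\tfrac12(I-W_i)^{-1}+\tfrac12(I+W_i)^{-1}\preceq\tfrac12(I-W_i)^{-1}+I .$$
Together with (3), this gives $(I-W_i)^{-1}\preceq(\frac{1+\eta}2)^i(I-W_0)^{-1}+4I$ by induction. Since $(1+\eta)^k\le2$,
$$H^{-1}\preceq2^{-j}(I-W_0)^{-1}+3I .$$

Let $u,v\in\mathcal V$ be at distance at most $2^{j+1}$. Represent the functional $y\mapsto y(u)-y(v)$ on our space as $\langle c,y\rangle$. Then $\|c\|_2^2\le2$. By (1) and Cauchy–Schwarz along a shortest path, $\langle c,(I-W_0)^{-1}c\rangle\le2^{j+2}$. So $\langle c,H^{-1}c\rangle\le10$, which means
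$$(y(u)-y(v))^2\le10\langle y,Hy\rangle.\tag{4}$$

**Step 2: a sum over ports.** In this step and the next, $\omega$ ranges over the ports of $U$. Let $y_\omega=y([\pi_j\omega])$ if $\gamma_j(\omega)\subseteq U$, and $y_\omega=0$ otherwise. In either case, $y_\omega$ is the value of $y$ at a fixed vertex of $\gamma_j(\omega)$.

Put $n_\omega=Kd_{[\omega]}$ and $\Lambda(y)=\|y\|_2^2-\frac1K\sum_\omega y_\omega^2$. Since $\pi_j$ is a bijection, $\Lambda(y)\ge0$. Splitting each level-$(j+1)$ walk at its midpoint gives $\langle y,W_{j+1}y\rangle=\frac1K\sum_\omega y_\omega y_{\mu\omega}$. Also, $(W_jy)(u)$ is the mean of $y_\omega$ over the ports of $u$. Therefore
$$\langle y,(I-W_{j+1})y\rangle=\Lambda(y)+\frac1{2K}\sum_\omega(y_\omega-y_{\mu\omega})^2,$$
$$\langle y,Hy\rangle=\Lambda(y)+\frac1{2K}\sum_\omega\frac1{n_\omega}\sum_{[\omega']=[\omega]}(y_\omega-y_{\omega'})^2 .$$

For two ports of the same vertex, let $Y_{\omega\omega'}\succeq0$ be the operator of the quadratic form $z\mapsto(y_\omega-y_{\omega'})^2/(2K)$, where $y=H^{-1/2}z$. By (4), $\|Y_{\omega\omega'}\|\le5/K$. Let $\bar Y_\omega$ be the mean of $Y_{\omega\omega'}$ over $\omega'\ne\omega$. The two identities give $\sum_\omega\bar Y_\omega\preceq2I$ and
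$$\Delta:=H^{-1/2}(I-W_{j+1})H^{-1/2}-I=\sum_\omega(Y_{\omega,\mu\omega}-\bar Y_\omega)+\sum_\omega\frac{\bar Y_\omega}{n_\omega}.\tag{5}$$
The last sum has norm at most $2/K$.

**Step 3: comparison with independent choices.** Consider a vertex with $n$ ports, where $n\ge100$ is even. Generate its matching as follows.

1. Each port $\omega$ independently picks a uniform other port $\sigma\omega$.
2. Choose a uniform maximum matching of the graph with edges $\{\omega,\sigma\omega\}$.
3. Complete it to $\mu$ by a uniform perfect matching of the remaining ports.

The joint law of $(\sigma,\mu)$ is invariant under relabeling the ports, so $\mu$ is uniform. By the same symmetry, given $\mu$, the port $\sigma\omega$ equals $\mu\omega$ with a probability $q_n$ that depends only on $n$. Otherwise it is uniform on the other $n-2$ ports.

The image of $\sigma$ has expected size at least $(1-1/e)n$. Selecting one arc $\omega\to\sigma\omega$ into each image point gives disjoint paths and cycles, and these contain a matching with at least a third of the selected arcs. Thus $q_n\ge(1-1/e)/3>0.21$. It follows that
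$$\mathbb E[Y_{\omega,\sigma\omega}-\bar Y_\omega\mid\mu]=c_n(Y_{\omega,\mu\omega}-\bar Y_\omega),\qquad c_n=q_n-\frac{1-q_n}{n-2}\ge\frac15 .$$

Use this coupling independently at every vertex, and put $Z_\omega=(Y_{\omega,\sigma\omega}-\bar Y_\omega)/c_{n_\omega}$. These operators are independent and centered, with $\|Z_\omega\|\le25/K$ and $\sum_\omega\mathbb EZ_\omega^2\preceq(250/K)I$. The first sum in (5) equals $\mathbb E[\sum_\omega Z_\omega\mid\mu]$. Jensen's inequality, Lemma 2.2 and $\ln(2|U|)\le k$ now give
$$\mathbb E\|\Delta\|\le\sqrt{\frac{500k}K}+\frac{9k}K+\frac2K\le\frac1{40k^2}.$$
By Markov's inequality, $\|\Delta\|\le\eta/2$ except with probability at most $1/(10k)$. This bound implies (3) at level $j$. ∎

### A.3 Proof of Lemma 4.1

Let $F$ be the initial value of $\mathrm{leak}_j(w)$. If $F=0$, there is nothing to prove. Otherwise, each draw gives a token to a vertex of $U$ with conditional probability at least the current value of $\mathrm{miss}_j(w)/F$. This value never increases. A vertex $u$ receives at most $d_u$ tokens. Hence $\mathrm{vol}(U)\ge B\,\mathbb E[\text{final }\mathrm{miss}_j(w)]/F$. ∎

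### A.4 Proof of Lemma 4.2

The initial set has volume at most $B$, and at most $2kB$ tokens are issued. This gives the volume bound. Each list of blocked ports and each matrix $W_j^S$ is built with $K\,\mathrm{vol}(S)$ calls to Trace. The time bound follows from Lemmas 2.1 and 3.2.

**Step 1: the comparison set.** Let $g=G\nu$, so that $g\le1/\alpha\le2^k\tau$. The $k$ functions $\min\{(g-h)_+,h\}$, for $h=\tau,2\tau,\dots,2^{k-1}\tau$, sum to $(g-\tau)_+$. Also
$$\langle\nu,(g-\tau)_+\rangle\ge\mathrm{En}(\nu)-\tau\|\nu\|_1\ge\mathrm{En}(\nu)/2 .$$
So for one such $h$, the function $\phi=\min\{(g-h)_+,h\}$ satisfies
$$a:=\langle\nu,\phi\rangle\ge\mathrm{En}(\nu)/(2k).$$
The function $\phi$ is a nondecreasing 1-Lipschitz function of $g$, and $0\le\phi\le g$. By (1),
$$\langle\phi,M\phi\rangle\le\langle\phi,Mg\rangle=a.\tag{6}$$

Let $U=\mathrm{supp}\,\phi=\{g>h\}$. Then $h\,\mathrm{vol}(U)\le\|\nu\|_1/\alpha$. This gives $|U|\le2^k$ and
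$$h\,\mathrm{vol}(U)\le\frac{\mathrm{En}(\nu)}{2\alpha\tau}\le\frac{6k^2a}{\rho}.$$
Put $\beta=20k\,\mathrm{vol}(U)/B$. By the choice of $B$,
$$\beta h\le a/(128k^2).\tag{7}$$

The set $U$ does not depend on the randomness of Explore. Apply Lemma 3.3, and apply Lemma 4.1 with Markov's inequality to each of the $2k$ calls to Extend. With probability at least $0.8$, both of the following hold:

- the inequalities (3);
- in every call to Extend, the final miss is at most $\beta$ times the initial leak.

We assume both. The rest of the proof is deterministic.

**Step 2: the upward pass.** Define $p_0=\nu1_{S\cap U}$ and $p_{j+1}=\frac12(I+W_j^{S\cap U})p_j$. In each formula, $S$ is the set used to form the corresponding $\hat p$. Then $0\le p_j\le\hat p_j$ and $\|\hat p_j\|_1\le1$. Hence $\mathrm{miss}_j(p_j)\le\beta$ when $p_{j+1}$ is formed.

Outside the initial set we have $\nu<1/B$, so $\langle p_0,\phi\rangle\ge a-\beta h$. Since $0\le\phi\le h$,
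$$\langle p_{j+1},\phi\rangle\ge\langle p_j,\phi\rangle-\tfrac12\langle p_j,(I-W_j^U)\phi\rangle-\beta h .$$
Put $z_j=\frac12((I-W_j^U)\phi)_+$ for $j<k$, and $z_k=\phi$. Summing over $j$ and using (7),
$$\sum_{j=0}^k\langle p_j,z_j\rangle\ge a-(k+1)\beta h\ge a/2 .$$
Fix a level $i$ with $\langle p_i,z_i\rangle\ge a/(4k)$.

We have $0\le z_i\le\phi$, and we claim that $\|z_i\|_2^2\le2^ia$. For $i=k$, this follows from (6) and $2^k\ge1/\alpha$. For $i<k$, note that (3) gives $I-W_{j+1}^U\preceq2(1+\eta)(I-W_j^U)$. Therefore
$$\|z_i\|_2^2\le\tfrac12\langle\phi,(I-W_i^U)\phi\rangle\le2^i\langle\phi,(I-W)\phi\rangle\le2^ia .$$

**Step 3: a variational quantity.** For $j\ge1$, let $S_j$ be the open set when $w_j$ is computed. Let $S_0$ be the output. Put $T_j=S_j\cap U$, so that $T_k\subseteq\dots\subseteq T_0$. All the $p_j$ are supported in $T_k$. Define
$$\Phi_j=\max\Big\{16k\langle p_j,y\rangle-\langle y,M_j^{T_j}y\rangle\ :\ 0\le y\le h,\ \mathrm{supp}\,y\subseteq T_j\Big\}.$$
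The function $y=z_i1_{T_i}$ satisfies $\langle y,M_i^{T_i}y\rangle\le2^{1-i}\|z_i\|_2^2+\alpha\|\phi\|_2^2\le3a$. Hence $\Phi_i\ge4a-3a=a$.

**Step 4: the downward pass.** We show that, for $1\le j\le k$,
$$\Phi_{j-1}\ge(1-\eta)\Phi_j-32k\beta h.\tag{8}$$

Let $y$ attain $\Phi_j$. At a vertex with $y(u)>0$, decreasing $y(u)$ is feasible, so optimality gives $(M_j^{T_j}y)(u)\le8kp_j(u)$. At a vertex with $y(u)=0$, the same inequality holds because the off-diagonal entries of $M_j^{T_j}$ are nonpositive. By the Neumann series, $(M_j^T)^{-1}$ is nonnegative and nondecreasing in $T$. We conclude that
$$y\le8k(M_j^{T_j})^{-1}p_j\le8kw_j,\qquad \langle y,M_j^{T_j}y\rangle\le\Phi_j.\tag{9}$$

Next we bound the leak of $w_j$ when $S=S_j$. For the exact solution $x=(M_j^{S})^{-1}\hat p_j$,
$$\mathrm{leak}_j(x)=\langle(I-W_j^S)x,1\rangle=2^j\big(\|\hat p_j\|_1-\alpha\|x\|_1\big)\le2^j .$$
Since $\gamma_{j-1}(\omega)$ is a prefix of $\gamma_j(\omega)$, we get $\mathrm{leak}_{j-1}(w_j)\le\mathrm{leak}_j(w_j)\le2^j+1\le2^{j+1}$.

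Write $X=W_{j-1}^U$ and $X'=W_{j-1}^{T_{j-1}}$. The call $\mathrm{Extend}(j-1,w_j)$ and (9) give $\|(X-X')y\|_1\le8k\beta\,2^{j+1}$. As $0\le y\le h$,
$$\|Xy\|_2^2-\|X'y\|_2^2=\langle(X-X')y,(X+X')y\rangle\le2^j\cdot32k\beta h.\tag{10}$$

Now put $y'=\frac12(I+X')y$. It is feasible for $\Phi_{j-1}$, and $\|y'\|_2\le\|y\|_2$. The set used to form $p_j$ is contained in $T_{j-1}$, so
$$\langle p_{j-1},y'\rangle=\langle\tfrac12(I+X')p_{j-1},y\rangle\ge\langle p_j,y\rangle .$$
Finally,
$$\begin{aligned}
2^{1-j}\langle y',(I-X')y'\rangle&\le2^{-j}\langle y,(I-X'^2)y\rangle\\
&\le2^{-j}\langle y,(I-X^2)y\rangle+32k\beta h\\
&\le(1+\eta)\,2^{-j}\langle y,(I-W_j^{T_j})y\rangle+32k\beta h .
\end{aligned}$$
The first line uses $\frac14(1+\lambda)^2(1-\lambda)\le\frac12(1-\lambda^2)$ on $[-1,1]$. The second is (10). The third uses (3), and then $y\ge0$ with $W_j^U\ge W_j^{T_j}$. Substituting $y'$ into the objective and using the second part of (9) proves (8).

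**Step 5: conclusion.** Iterate (8) from level $i$ down to level $0$. Since $(1-\eta)^k\ge1/2$, (7) gives $\Phi_0\ge a/2-32k^2\beta h\ge a/4$. Dropping the constraints $0\le y\le h$ gives
$$\Phi_0\le64k^2\langle p_0,G^{T_0}p_0\rangle\le64k^2\langle\nu,G^{S_0}\nu\rangle .$$
Thus $\langle\nu,G^{S_0}\nu\rangle\ge a/(256k^2)\ge\mathrm{En}(\nu)/(512k^3)$. ∎

### A.5 Proof of Theorem 4.3

**Step 1: the residual stays nonnegative.** Consider one round, and let $f'=f-M\tilde x$. Note that $\|My\|_\infty\le2\|y\|_\infty$ for all $y$. If $\tilde x(u)=0$, then $(M\tilde x)(u)\le0$. If $\tilde x(u)>0$, then $u\in S$, and $\tilde x\ge\bar x-\zeta$ everywhere with equality at $u$. In that case
$$(M\tilde x)(u)\le(M\bar x)(u)-\alpha\zeta\le f(u).$$
So $f'\ge0$ and $\|f'\|_1=\|f\|_1-\alpha\|\tilde x\|_1\le1$. A round adds $O(\mathrm{vol}(S))$ nonzero values to $f$. The time and volume bounds now follow from Lemma 4.2.

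**Step 2: exact sweeps.** Let $\Pi=I-MG^S$. For $\nu\ge0$, the function $\Pi\nu$ vanishes on $S$ and equals $\nu+WG^S\nu$ elsewhere. Direct computation gives
$$\Pi\nu\ge0,\qquad \|\Pi\nu\|_1\le\|\nu\|_1,\qquad G\Pi\nu\le G\nu,\qquad \mathrm{En}(\Pi\nu)=\mathrm{En}(\nu)-\langle\nu,G^S\nu\rangle .$$
Since $\|\tilde x-G^Sf\|_\infty\le2\zeta$, we also have $\|f'-\Pi f\|_\infty\le4\zeta$.

**Step 3: a decomposition of the residual.** For the analysis only, we maintain a function $\nu$ with $0\le\nu\le f$, where $f$ is the current residual. Initially $\nu=f$. We track $\chi=\|G(f-\nu)\|_\infty$, which starts at $0$.

In each round, replace $\nu$ by $\nu'=\min\{\Pi\nu,f'\}$. Then $0\le f'-\nu'\le\Pi(f-\nu)+4\zeta$. So $\chi$ grows by at most $4\zeta/\alpha=\tau/R$.

Before each round, and after the last, apply the following rules until $\nu=0$ or neither rule applies.

- **(a)** If $\|\nu\|_1\le\alpha\tau$, set $\nu=0$. This raises $\chi$ by at most $\tau$.
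- **(b)** Otherwise, if $\mathrm{En}(\nu)<2\tau\|\nu\|_1$, subtract $\nu_1=\nu1_{\{G\nu\le4\tau\}}$ from $\nu$.

By Markov's inequality, rule (b) at least halves $\|\nu\|_1$. At a maximum point $u$ of $G\nu_1$, we have $\nu_1(u)=(MG\nu_1)(u)\ge\alpha(G\nu_1)(u)>0$. Hence $(G\nu_1)(u)\le(G\nu)(u)\le4\tau$, and rule (b) raises $\chi$ by at most $4\tau$.

Neither $\|\nu\|_1$ nor $\mathrm{En}(\nu)$ ever increases. Since $2^{-k}\le\alpha\tau$, rule (b) is used at most $k$ times. Rule (a) is used at most once. So at all times
$$\chi\le(4k+2)\tau\le\rho/\alpha .$$

**Step 4: termination.** It remains to show that $\nu=0$ at the end with probability at least $1-\delta$. If $\nu\ne0$ after the rules have been applied, then
$$\mathrm{En}(\nu)\ge2\tau\|\nu\|_1>2\alpha\tau^2\ge2\cdot4^{-k}/\alpha.\tag{11}$$
Call a round successful if it multiplies $\mathrm{En}(\nu)$ by at most $1-1/(512k^3)$, or if $\nu$ is already zero. The function $\nu$ is determined by the earlier rounds, and Explore uses fresh randomness. By Lemma 4.2 and Step 2, each round is therefore successful with conditional probability at least $1/2$.

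By Hoeffding's inequality, at least $R/4\ge2^{10}k^4$ rounds are successful, except with probability $e^{-R/8}\le\delta$. The initial energy is at most $1/\alpha$, so the final energy is then at most $e^{-2k}/\alpha$. By (11), the final $\nu$ is zero. ∎

### A.6 Proof of Theorem 4.4

Let $J=\lfloor\log_2(1/\alpha)\rfloor$, $\alpha_i=2^i\alpha$ and $\rho'=\rho/(2J+3)$. Start with $f_0=f$. For $i=0,\dots,J$, let $x_i$ be the output of Algorithm 3 on $(f_i,\alpha_i,\rho',\delta/(J+1))$, and put $f_{i+1}=f_i-M_{\alpha_i}x_i$. Then $f_{i+1}\ge0$ and $\|f_{i+1}\|_1\le1$. With probability at least $1-\delta$, we have $G_{\alpha_i}f_{i+1}\le\rho'/\alpha_i$ for all $i$.

On this event, for $i\ge1$,
$$x_i\le G_{\alpha_i}f_i\le G_{\alpha_{i-1}}f_i\le2\rho'/\alpha_i .$$
Since $\alpha_J>1/2$, we also have $f_{J+1}\le(1+\alpha_J)G_{\alpha_J}f_{J+1}\le3\rho'$. Put $x=\sum_ix_i$. Then
$$f-M_\alpha x=f_{J+1}+\sum_{i=1}^J(\alpha_i-\alpha)x_i ,$$
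which lies between $0$ and $(2J+3)\rho'=\rho$. The time and volume bounds follow from Theorem 4.3. ∎

### A.7 Proof of Theorem 1.1

Line 1 of Algorithm 4 is correct by (2). In line 2, apply Lemma 2.1 to $L$ and $e_s-e_t$ with $\xi=\epsilon/(2\kappa)$. The estimate $\bar x(s)-\bar x(t)$ has error at most $\xi\,r_{\mathcal G}(s,t)\le\epsilon$, and the time is $\tilde O(m)$. From now on, assume that $\kappa/d>\epsilon$ and $2m>Q$.

**Step 1: the residual.** We claim that, with probability at least $1-2\delta/3$,
$$\langle q,1\rangle=0,\qquad \|q\|_1\le2,\qquad \|q\|_\infty\le\theta .$$
This is immediate when $d\ge1/\rho$, since then $q=b$.

Otherwise $Q=1/\rho$, so $1/(2m)<\rho$. Suppose that both pushes succeed. Put $b_s=e_s/d_s$ and
$$q_s=b_s-(I-W)x_s=(b_s-Mx_s)+\alpha x_s .$$
Then $q_s\ge0$ and $\langle q_s,1\rangle=1$. Split $b_s$ into the constant $1/(2m)$ and a mean-zero part, whose 2-norm is at most one. This gives
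$$\alpha x_s\le\alpha Gb_s\le\frac1{2m}+\alpha\kappa\le2\rho .$$
So $0\le q_s\le3\rho$. The same holds for $t$, and $q=q_s-q_t$. The claim follows.

**Step 2: the error.** Substituting $b=q+(I-W)x$ into (2) gives
$$2r_{\mathcal G}(s,t)=\langle b+q,x\rangle+\sum_{i\ge0}\langle q,W^iq\rangle .$$
The terms with $i<l$ sum to $\mathbb EZ$. The other terms are nonnegative. Since $\|q\|_2^2\le2\theta\le6$, they sum to at most $6\kappa e^{-l/\kappa}\le\epsilon$. As $|Z|\le2\theta l$, Hoeffding's inequality gives $|\bar Z-\mathbb EZ|\le\epsilon$ except with probability $\delta/3$. The output therefore has error at most $\epsilon$ with probability at least $1-\delta$.

**Step 3: the time.** The pushes are run only when $Q=1/\rho$, and they cost $\tilde O(Q)$. So does forming $q$ and $\langle b+q,x\rangle$. In both cases $\theta\kappa\ge\epsilon$, so the walks cost $\tilde O(Nl)=\tilde O(\kappa^3\theta^2/\epsilon^2)$. This is $\tilde O(\kappa^3/(\epsilon d)^2)$ when $d\ge1/\rho$, and $\tilde O(\kappa/\epsilon^{2/3})$ otherwise. In each case it is $\tilde O(Q)$, and $Q<2m$. ∎
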